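# On Convolutions, Asymmetric Noise, and the Manifold Hypothesis: Marstrand's Density Theorem Fails for Convex Bodies

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators of local intrinsic dimension (LID) such as LIDL and FLIPD convolve the data distribution with noise and measure how the resulting density scales as the noise vanishes. Leung et al. (2025) proved that on manifolds this recovers the dimension, both for Gaussian noise and for uniform noise on a ball, and asked about other noise distributions. For their two distributions the converse also holds: by theorems of Marstrand and Preiss, a power law forces an integer exponent and forces the data onto countably many manifolds. Whether these theorems survive when the ball is replaced by another convex shape is a long-standing question. We show that both fail for convex bodies, even bodies that are symmetric up to a factor $1+\varepsilon$. For every large enough real $\alpha$ we construct such a body $B$ and a measure $\mu$ with $\mu(x+rB)=r^\alpha$ at every point of the support and every radius, although $\mu$ vanishes on all manifolds of dimension at most $\alpha$. We also construct log-concave noise under which a Cantor set obeys exactly the scaling law of a flat plane.

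## 1 Introduction

According to the manifold hypothesis (Bengio et al., 2013), natural data in $\mathbb R^D$ occupies submanifolds of much lower dimension. The dimension of the submanifold through a datum $x$ is its *local intrinsic dimension*, $\texttt{LID}(x)$. Several estimators of this quantity rely on the convolution $\varrho(\,\cdot\,,\delta)$ of the data distribution $p$ with noise of log scale $\delta$. LIDL (Tempczyk et al., 2022) regresses $\log\varrho(x,\delta)$ on $\delta$. FLIPD (Kamkari et al., 2024) uses a diffusion model to evaluate the derivative in

$$\texttt{LID}(x)=D+\lim_{\delta\to-\infty}\frac{\partial}{\partial\delta}\log\varrho(x,\delta).\tag{1}$$

Leung et al. (2025) established (1) on smooth submanifolds for Gaussian noise and for uniform noise on a Euclidean ball. They proposed the study of other noise distributions as an open problem.

These estimators are applied to data of unknown geometry, so the converse matters as much as (1) itself. Suppose that at almost every datum

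$$\log\varrho(x,\delta)=(\alpha-D)\delta+c(x)+o(1)\qquad\text{as }\delta\to-\infty.\tag{2}$$

Must there be a manifold? For Gaussian noise and for the ball, the answer is yes. Marstrand (1964) showed that $\alpha$ is then an integer, and Preiss (1987) showed that $p$ is carried by countably many $\alpha$-dimensional $C^1$ manifolds. Their proofs depend on the inner product. For other convex shapes, the published results known to us are all positive, and they cover only special shapes or low dimensions.

In this work we show that the converse is false in general. There is a convex body whose uniform noise satisfies (1) on every manifold, yet satisfies (2), with no error term, on a set of non-integer dimension. The same can happen with an integer exponent on a purely unrectifiable set. Convolutions therefore measure dimension under very general noise, but their ability to certify the manifold hypothesis depends on the shape of the noise.

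## 2 Setup and Background

### 2.1 Setup and Notation

A *kernel* is a bounded, compactly supported Borel function $K:\mathbb R^D\to[0,\infty)$ that is continuous and positive at $0$. For a measure $p$ we set

$$\varrho_K(x,\delta):=e^{-D\delta}\int K\big(e^{-\delta}(y-x)\big)\,\mathrm dp(y).$$

Up to a constant, this is the density of a sample from $p$ minus $e^\delta$ times independent noise with density proportional to $K$. A *convex body* is a compact convex set $B$ with $0$ in its interior. Its indicator gives uniform noise, for which $\varrho_K(x,\delta)=e^{-D\delta}p(x+e^\delta B)$.

We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell^1$ norms, and $[m]=\{1,\dots,m\}$. The norm $\|f\|_{C^k}$ is the supremum of the directional derivatives of order at most $k$ along unit vectors. By polarization it controls mixed derivatives with constants independent of the dimension. In Section 5 and Appendix A, $C$ denotes an absolute constant that may change between occurrences.

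### 2.2 Density Theorems

Let $B$ be the Euclidean unit ball, and suppose that

$$0<\lim_{r\to0}r^{-\alpha}p(x+rB)<\infty\qquad\text{for }p\text{-almost every }x.\tag{3}$$

Marstrand's theorem says that $\alpha$ is an integer. Preiss's theorem says that $p$ is *rectifiable*, meaning that it has a density on a countable union of $\alpha$-dimensional $C^1$ submanifolds. For uniform noise, (3) is the same as (2). For Gaussian noise, (2) implies (3) by Karamata's Tauberian theorem (Feller, 1971, Chapter XIII). These results motivate our work but are not used in its proofs.

## 3 Related Work

Tempczyk et al. (2022), Kamkari et al. (2024) and Leung et al. (2025) assume a manifold and derive a scaling law. Recent work refines this direction for Gaussian noise, through small-noise expansions (Brosse and Dalalyan, 2026) and minimax rates (Seo et al., 2026).

The converse direction belongs to geometric measure theory. Kirchheim and Preiss (2002) gave another proof of Marstrand's theorem, based on analyticity, and Pigati (2026) simplified the proof of Preiss's. Casey et al. (2023) replaced balls by ellipsoids that vary with the point. Lorent (2003, 2007) treated cubes and symmetric polytopes for exponents at most two. The closest result to ours is by Del Nin and Merlo (2025), who proved Marstrand's theorem for every norm in the plane.

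Counterexamples are known in general metric spaces. The line with distance $|x-y|^{1/\alpha}$, $\alpha>1$, is one, and Bate (2025) constructed purely unrectifiable examples with densities, including one in $\ell_1$. To our knowledge, no counterexample to Marstrand's theorem was known for translates and dilates of a convex body in $\mathbb R^D$.

Our proof borrows several classical devices. We patch Taylor polynomials as in Whitney (1934), and remove errors at successively finer scales in the spirit of Nash (1954). The passage from kernels to bodies is the standard lifting of power-concave functions (see Artstein-Avidan et al., 2004).

## 4 Result Statements and Discussion

We first record that the noise distributions considered here do recover LID on manifolds. The elementary proof is in Appendix B.

**Proposition 1.** *Let $K$ be a Lipschitz kernel or the indicator of a convex body. Let $p$ have a density on an embedded $C^1$ submanifold of dimension $d$, and let this density be continuous and positive at $x$. Then $\log\varrho_K(x,\delta)$ is locally Lipschitz in $\delta$ for negative enough $\delta$. Its derivative, where defined, tends to $d-D$ as $\delta\to-\infty$.*

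Our first main result shows that a Cantor set can have a perfectly constant slope, with any large value.

**Theorem 1.** *For every $\varepsilon\in(0,1]$ there is $\beta_0$ with the following property. For every real $\beta\ge\beta_0$ there are a dimension $D$, a Lipschitz log-concave kernel $K$, a constant $c_0>0$, and a probability measure $p$ supported on a Cantor set in $\mathbb R^D$, such that*

$$\varrho_K(x,\delta)=c_0\,e^{(\beta-D)\delta}\qquad\text{for all }x\in\operatorname{supp}p\text{ and all }\delta\le-2.$$

*Moreover, $K(z)\le K(-z/(1+\varepsilon))$ for all $z$, and $p$ vanishes on every $C^1$ submanifold of dimension at most $\beta$.*

When $\beta$ is an integer, a multiple of Lebesgue measure on a $\beta$-plane satisfies the same identity. No procedure that sees only the values of $\varrho_K$ at data points and small noise levels can then tell the Cantor set from the plane.

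The second main result concerns uniform noise.

**Theorem 2.** *For every $\varepsilon\in(0,1]$ there is $\alpha_0$ with the following property. For every real $\alpha\ge\alpha_0$ there are a dimension $D$, a convex body $B\subset\mathbb R^D$ with $-B\subset(1+\varepsilon)B$, and a nonzero Radon measure $\mu$ such that*

$$\mu(x+rB)=r^\alpha\qquad\text{for all }x\in\operatorname{supp}\mu\text{ and all }r>0.$$

*Moreover, $\mu$ vanishes on every $C^1$ submanifold of dimension at most $\alpha$.*

Restricting $\mu$ to a bounded open set of positive mass and normalizing gives a probability measure satisfying (3). Taking $\alpha$ non-integer, and then integer, we obtain the following.

**Corollary 1.** *The theorems of Marstrand and Preiss both fail when the Euclidean ball in (3) is replaced by a general convex body, even one that is symmetric up to a factor $1+\varepsilon$.*

## 5 Proofs

The Cantor set is coded by sequences of digits from a large alphabet $[m]$. When $x$ and $y$ first differ, with digits $a$ and $b$, the vector $y-x$ contains a multiple of $e_b-e_a$. Our kernel reacts to $e_b$ and ignores $-e_a$, which is where asymmetry enters. All points then see almost the same surroundings, and the power law holds up to a small error.

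Three devices make the law exact while preserving log-concavity:

1. A deconvolution result cancels the error by a small $C^2$ perturbation.
2. A partition of unity into strongly log-concave functions supplies the curvature that absorbs this perturbation.
3. Extra coordinates let the kernel read earlier digits of $x$, on which the error depends.

The side effects of the last two devices average out exactly.

### 5.1 Deconvolution on a Cantor Set

Fix $\theta\in(0,1/2)$. For a finite or infinite word $a=a_0a_1\dots$ over $[m]$, put $X(a)=\sum_i\theta^ie_{a_i}\in\mathbb R^m$. Let $Y=X(b)$, where $b$ is an infinite word with independent uniform digits. Let

$$U=\{(\xi,\tau)\in\mathbb R^m\times\mathbb R:|\xi|\le2,\ |\tau|\le1\}.$$

**Proposition 2.** *There is an absolute constant $\theta_0>0$ such that the following holds when $\theta\le\theta_0$ and $m\ge\theta^{-16}$. Suppose that for each $\ell\ge0$ and $a\in[m]^\ell$ we are given $f_a$ with $\|f_a\|_{C^3(U)}\le M\theta^{3\ell}$. Then there is $P:\mathbb R^m\to\mathbb R$ with $\|P\|_{C^2}\le C\theta^{-2}M$ such that, for every infinite word $a$ and every $|\tau|\le1$,*

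$$\mathbb E\,P\big(e^\tau(Y-X(a))\big)=\sum_{\ell\ge0}f_{a_0\dots a_{\ell-1}}\big(X(a_\ell a_{\ell+1}\dots),\tau\big).$$

We prove this in Appendix A. It is essential that the bound on $P$ does not depend on $m$.

### 5.2 Log-Concave Case: Theorem 1

**Step 1: parameters.** Let $A\ge33$ be an absolute constant, fixed in Step 6. Throughout, $\beta$ is large in terms of $A$ and $\varepsilon$, and $o(\cdot)$ refers to $\beta\to\infty$. Let $m$ be the least power of two with $m\ge\beta^A$, and set

$$s=\frac{\log m}{\beta},\qquad\rho=e^{-s},\qquad n=\lceil\beta\rceil.$$

Let $L$ be the least even integer with $\theta:=\rho^L\le\beta^{-2}$. Then

$$\rho^\beta=1/m,\qquad\beta s\to\infty,\qquad\beta s^2\to0,\qquad4\le L\le\beta,\qquad\theta\ge\beta^{-2}/2.$$

In particular, Proposition 2 applies.

Take a Hadamard matrix of order $m^2/2$ whose first column is constant, and keep $Lm/2$ of its other columns. The resulting rows $\sigma_k\in\{\pm1\}^{Lm/2}$, $k\in[m^2/2]$, have mean zero and identity covariance. Define

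$$\psi_k(u)=\frac{\exp(\beta^{-2}\sigma_k\cdot u)}{\operatorname{avg}_{k'}\exp(\beta^{-2}\sigma_{k'}\cdot u)}.$$

These functions satisfy

$$\operatorname{avg}_k\psi_k=1,\qquad|\log\psi_k(u)|\le2\beta^{-2}|u|_1,\qquad|\nabla\log\psi_k|^2\le2Lm\beta^{-4}.\tag{4}$$

The matrix $-\beta^4\nabla^2\log\psi_k(u)$ is the covariance of the rows $\sigma_{k'}$ reweighted by $\psi_{k'}(u)$. When $|u|_1\le4\beta$ these weights are at least $1/2$, so

$$\nabla^2\log\psi_k(u)\preceq-\tfrac12\beta^{-4}I.\tag{5}$$

**Step 2: the data.** We call elements of $\mathbb Z/L$ *phases*. Each has a well-defined parity. We call elements of

$$\Gamma=(\mathbb Z/L)\times[m]^{L/2+1}\times[m^2/2]$$

*tags*. The ambient space is $\mathbb R^D=(\mathbb R^m)^{\mathbb Z/L}\times\mathbb R^\Gamma$.

A point $z$ has a block $z^\phi\in\mathbb R^m$ for each phase $\phi$, whose entries $z^\phi_b$ are the *digit coordinates*. It also has a coordinate $z_\gamma$ for each tag. Superscripts are read modulo $L$. We write $z^{[\phi]}\in\mathbb R^{Lm/2}$ for the collection of blocks with the same parity as $\phi$.

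Fix a bijection $[m]^2\to\{\pm1\}\times[m^2/2]$. For $b\in[m]^{\mathbb Z}$ and a level $j\in\mathbb Z$, let $(c_j(b),k_j(b))$ be the image of $(b_{j+1},b_{j+3})$. Put

$$\gamma_j(b)=\big(j\bmod L,\ (b_j,b_{j-2},\dots,b_{j-L}),\ k_j(b)\big),\qquad v_j(b)=e^j_{b_j}+c_j(b)\,e_{\gamma_j(b)}.$$

We call $b_j$ the *leading digit* of this tag and $k_j(b)$ its *index*.

Let $\mathcal X$ be the set of sequences that equal $1$ at all sufficiently negative levels. With $\mathbf 1$ denoting the constant sequence, define

$$x(b)=\sum_{j\in\mathbb Z}\rho^j\big(v_j(b)-v_j(\mathbf 1)\big),\qquad b\in\mathcal X.$$

Give mass $m^{-j}$ to each cylinder that fixes the digits below level $j$, with the remaining digits independent and uniform. Let $\nu$ be the image of this measure under $x$. Let $p$ be the image of its restriction to the cylinder on which all digits below level $0$ equal $1$.

Suppose that $a$ and $b$ first differ at level $j$. Then $v_i(a)=v_i(b)$ for $i<j-3$, and

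$$\rho^j\le|x(b)-x(a)|\le C\beta\rho^j,\tag{6}$$

where the lower bound comes from block $j$. Hence $\nu$ is a Radon measure with support $x(\mathcal X)$. Balls of radius $r$ centred on this support have mass comparable to $r^\beta$, and $\operatorname{supp}p$ is a Cantor set.

From now on write $\tau=-\delta$ and $T_j=e^\tau\rho^j$. For such a pair $a,b$, let $z=e^\tau(x(b)-x(a))$ and $T=T_j$. Summing geometric series gives three facts.

- **(i)** We have $|z^j_{b_j}-T|\le2\theta T$. Every other digit coordinate is at most $\rho T/(1-\theta)$, and therefore at most $z^j_{b_j}-sT/2$.
- **(ii)** We have $\sum_\phi|z^\phi|_1\le\beta T$, and $|z_\gamma|\le3T$ for every tag.
- **(iii)** We have $|c_j(b)z_{\gamma_j(b)}-T|\le3\theta T$. Every other tag with phase $j$ and leading digit $b_j$ has $|z_\gamma|\le3\theta T$.

In (iii) we used that $\gamma_j(a)$ has leading digit $a_j\ne b_j$.

**Step 3: the kernel.** Let $\Psi(u)=(1-u/2)_+^n$. For a sign $c$ and a tag $\gamma$ with phase $\phi$, leading digit $b$ and index $k$, define

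$$K_{\gamma,c}(z)=\Psi(z^\phi_b)\,\psi_k(z^{[\phi]})\Big(1-\frac{c\,z_\gamma}{100}+q_\gamma(z^{[\phi]})\Big).$$

The corrections $q_\gamma$ will be chosen in Step 6. Until then we assume only that

$$q_\gamma\text{ does not depend on }k,\qquad q_\gamma=0\text{ unless }z^\phi_b\ge\tfrac12,\qquad\|q_\gamma\|_{C^2}\le\beta^{-5}.\tag{7}$$

Consider the concave function

$$\kappa(z)=\min\Big\{1,\ 4-\beta^{-1}\sum_\phi|z^\phi|_1,\ 10-\max_\gamma|z_\gamma|\Big\}.$$

Let $\Omega$ be the convex body on which $\kappa\ge0$ and all digit coordinates are at most $2$. Set

$$K=\kappa\cdot\min_{\gamma,c}K_{\gamma,c}\ \text{ on }\Omega,\qquad K=0\ \text{ elsewhere}.$$

This function vanishes on $\partial\Omega$, so it is Lipschitz. Also $K(0)=1$.

**Claim 1.** *$K^{1/N}$ is concave on $\Omega$ for every $N\ge N_0:=16Lm+n+1$. In particular, $K$ is log-concave.*

*Proof.* The function $f=1-cz_\gamma/100+q_\gamma$ takes values in $[1/2,2]$ on $\Omega$. Let $G=\log(\psi_kf)$, and let $\Pi$ be the orthogonal projection onto the coordinates $z^{[\phi]}$. By (4), (5) and (7),

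$$\nabla^2G\preceq-\tfrac14\beta^{-4}\Pi-(\nabla\log f)^{\otimes2},\qquad(\nabla G)^{\otimes2}\preceq4Lm\beta^{-4}\Pi+2(\nabla\log f)^{\otimes2}.$$

Thus $\nabla^2G+(\nabla G)^{\otimes2}/(16Lm)\preceq0$, which means that $(\psi_kf)^{1/(16Lm)}$ is concave. It follows that $(\kappa K_{\gamma,c})^{1/N_0}$ is a weighted geometric mean of nonnegative concave functions, and so is concave. Taking minima and raising to a power in $(0,1]$ preserve concavity. ∎

**Claim 2.** *If $a,b$ first differ at level $j$ and $z=e^\tau(x(b)-x(a))$, then*

$$K(z)=K_{\gamma_j(b),c_j(b)}(z)\qquad\text{and}\qquad K(z)\le K\big(-z/(1+\varepsilon)\big).$$

*Proof.* If $z^j_{b_j}\ge2$, both sides of the equality vanish and there is nothing to prove. Otherwise $T<3$, and (i) and (ii) give $z\in\Omega$ and $\kappa(z)=1$.

By (7), all corrections vanish at $z$ unless $T\ge1/3$. Together with (4) and (ii), this gives, uniformly in $(\gamma,c)$,

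$$K_{\gamma,c}(z)=\Psi(z^\phi_{b'})\Big(1-\frac{cz_\gamma}{100}+o(1)T\Big),\tag{8}$$

where $\phi$ and $b'$ are the phase and leading digit of $\gamma$. The last factor lies between $e^{-T/20}$ and $e^{T/20}$.

We have $(\log\Psi)'\le-n/2$ on $[0,2)$. If $(\phi,b')\ne(j,b_j)$, then (i) gives

$$\Psi(z^\phi_{b'})\ge e^{nsT/4}\Psi(z^j_{b_j})\ge e^T\Psi(z^j_{b_j}).$$

Such tags cannot attain the minimum. Among the remaining pairs $(\gamma,c)$, fact (iii) and (8) single out $(\gamma_j(b),c_j(b))$.

For the inequality, apply this equality to the pair $(b,a)$ with $T/(1+\varepsilon)$ in place of $T$. The argument of $\Psi$ drops by at least $\varepsilon T/4$. So $\Psi$ grows by a factor of at least $e^{n\varepsilon T/8}\ge e^T$, which outweighs the last factor in (8). ∎

**Step 4: exact averaging.** Fix $a\in\mathcal X$ and put

$$Z(\tau)=e^{\beta\tau}\int K\big(e^\tau(y-x(a))\big)\,\mathrm d\nu(y).$$

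Our goal is to make $Z$ equal to a constant that does not depend on $a$. Let $\mathbb E_j$ be the expectation over sequences $b$ that agree with $a$ below level $j$ and are uniform from level $j$ on. We claim that

$$Z(\tau)=\sum_jT_j^\beta\,\mathbb E_j\Big[\mathbb 1(b_j\ne a_j)\,\Psi(z^j_{b_j})\Big(1-\frac{T_j}{100}+q_{\gamma_j(b)}(z^{[j]})\Big)\Big].\tag{9}$$

Split the integral according to the level $j$ of the first difference. Use $e^{\beta\tau}m^{-j}=T_j^\beta$ and apply Claim 2. Then condition on all digits except $b_{j+1}$ and $b_{j+3}$. By parity this fixes $z^{[j]}$, while $c=c_j(b)$ and $k=k_j(b)$ remain independent and uniform.

The vectors $v_{j+L}(b),v_{j+2L}(b),\dots$ do not involve these two digits. Hence $cz_{\gamma_j(b)}=T_j+cR_k$, where $R_k$ does not depend on $c$. Averaging over $c$ removes $R_k$. Averaging over $k$ then removes $\psi_k$, by (4) and (7). This proves (9).

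**Step 5: the error without corrections.** When $b_j\ne a_j$ we have

$$z^j_{b_j}=T_j\big(1+\theta(Y-\xi_j)_{b_j}\big),\qquad\xi_j:=X(a_{j+L}a_{j+2L}\dots),$$

where $Y$ is as in Section 5.1 and is independent of $b_j$. The part of (9) that does not involve $q$ is therefore

$$H(\tau)+\sum_jE_j(a_j;\xi_j,\tau),\tag{10}$$

where

$$H(\tau)=\Big(1-\frac1m\Big)\sum_jT_j^\beta\,\Psi(T_j)\Big(1-\frac{T_j}{100}\Big),$$

$$E_j(a_j;\xi,\tau)=T_j^\beta\Big(1-\frac{T_j}{100}\Big)\frac1m\sum_{b\in[m]\setminus\{a_j\}}\mathbb E\Big[\Psi\big(T_j(1+\theta(Y-\xi)_b)\big)-\Psi(T_j)\Big].$$

**Claim 3.** *For $|\xi|\le2$, the function $E_j$ vanishes when $T_j\ge3$. Its derivatives in $(\xi,\tau)$ of order at most three are bounded by $C\beta^4m^{-1/2}2^{-n}T_j^3$. Moreover, $\|H-c_0\|_{C^3}\le2^{-n}/m$ for a constant $c_0>0$.*

*Proof.* The vanishing is immediate. Since $T(1-T/2)\le1/2$, we have

$$T^{\beta-3}(1-T/2)_+^{n-4}\le C2^{-n}\qquad\text{for all }T>0.$$

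Also $(1+\theta t)^{\pm\beta}\le C$ for $|t|\le4$. So the derivatives of order at most four of $T_j^\beta\Psi(T_j(1+\theta t))$ in $(t,\tau)$ are bounded by $C\beta^42^{-n}T_j^3$.

Differentiate the summand indexed by $b$ at most three times along a unit vector $(v,v')\in\mathbb R^m\times\mathbb R$. The result is bounded by

$$C\beta^42^{-n}T_j^3\big(\mathbb E|(Y-\xi)_b|+|v_b|\big).$$

Averaging over $b$ and applying Cauchy–Schwarz gives the factor $m^{-1/2}$.

The function $H$ is $s$-periodic. Let $c_0>0$ be its mean. Its Fourier coefficient at frequency $\lambda=2\pi l/s$ is

$$\frac{1-1/m}{s}\Big(J(\beta-\mathrm i\lambda)-\frac{J(\beta+1-\mathrm i\lambda)}{100}\Big),$$

where

$$J(\zeta)=\int_0^2T^{\zeta-1}\Psi(T)\,\mathrm dT=\frac{2^\zeta\,n!}{\zeta(\zeta+1)\cdots(\zeta+n)}.$$

For these two values of $\zeta$, we have $J(\operatorname{Re}\zeta)\le C2^{-n}$, and each factor in the denominator has real part at most $3\beta$. Thus

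$$|J(\zeta)|\le C2^{-n}\big(1+l^2/\log^2m\big)^{-n/2}.$$

Since $\log m=O(\log\beta)$, the sum $\sum_{l\ne0}|l|^3(1+l^2/\log^2m)^{-n/2}$ decays faster than every power of $\beta$. The bound on $H-c_0$ follows. ∎

**Step 6: cancelling the error.** Let $\tau_i=iLs/\lceil\beta Ls\rceil$ for $i\in\mathbb Z$. Choose a smooth partition of unity $\omega_i(\tau)=\omega(\tau-\tau_i)$, with $\omega$ supported in $[-1/\beta,1/\beta]$ and $\|\omega\|_{C^3}\le C\beta^3$. The difference between (10) and $c_0$ is the sum, over all $i$ and all phases $\phi$, of

$$\omega_i(\tau)\Big(\frac{H(\tau)-c_0}{L}+\sum_{l\equiv\phi\ (\mathrm{mod}\ L)}E_l(a_l;\xi_l,\tau)\Big).\tag{11}$$

We cancel each of these terms separately.

Given $(i,\phi)$, choose a level $j$ with the same parity as $\phi$ such that $j\not\equiv\phi\pmod L$ and $|\tau_i-js|\le2s$. Let $j'\in(j,j+L)$ be the level with phase $\phi$. Put

$$T_*=e^{\tau_i}\rho^j=1+O(s),\qquad T'=e^{\tau_i}\rho^{j'}\in[\theta/2,2].$$

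Because $\beta s^2\to0$, we have $T_*^\beta\Psi(T_*)\ge2^{-n}/C$.

On the support of $\omega_i$, only the levels $l=j'+(\ell-1)L$ with $\ell\ge0$ contribute to (11). For $\ell\ge1$, the corresponding term depends on the first $\ell$ digits of the word $a_{j'}a_{j'+L}\dots$ and on the point $X(a_{j'+\ell L}\dots)$. The term with $\ell=0$ depends on $X(a_{j'}a_{j'+L}\dots)$ and on the earlier digit $a^-:=a_{j'-L}$. We include $(H-c_0)/L$ in this term.

Fix a value of $a^-$, and multiply (11) by $-[(1-1/m)T_j^\beta]^{-1}$. The result has the form required by Proposition 2, in the time variable $\tau-\tau_i$. By Claim 3 we may take

$$M\le\beta^Cm^{-1/2}2^{-n}T_*^{-\beta}\le\beta^Cm^{-1/2}\Psi(T_*).$$

Let $P_{a^-}$ be the function supplied by that proposition.

Let $\chi(u)$ be a smooth cutoff with $\|\chi\|_{C^2}\le C\beta^2$, equal to one when $|u/T_*-1|\le2/\beta$ and to zero when $|u/T_*-1|\ge3/\beta$. For each tag $\gamma$ with phase $j$ and leading digit $b$, include in $q_\gamma$ the summand

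$$\frac{\chi(z^j_b)}{\Psi(z^j_b)}\,P_{a^-}\big(z^\phi/T'\big).\tag{12}$$

Here $a^-$ is read from the tag. This is possible because $j'-L$ lies in $(j-L,j)$ and has the parity of $j$, and because the sequences in the $j$th term of (9) agree with $a$ at that level.

Blocks $j$ and $\phi$ are independent under $\mathbb E_j$. So (12) contributes to the $j$th term of (9) the quantity

$$T_j^\beta\;\mathbb E_j\big[\mathbb 1(b_j\ne a_j)\chi(z^j_{b_j})\big]\;\mathbb E\,P_{a^-}\big(e^{\tau-\tau_i}(Y-X(a_{j'}a_{j'+L}\dots))\big).$$

We check that this equals the negative of (11) for every $\tau$.

- On the support of $\omega_i$, the cutoff equals one by (i), and the equality is Proposition 2.
- Elsewhere in $|\tau-\tau_i|\le1$, the last expectation vanishes by Proposition 2.
- For $|\tau-\tau_i|>1$, the cutoff vanishes.

Replacing $(\tau_i,j)$ by $(\tau_i+Ls,j+L)$ leaves all the data of this construction unchanged. We make our choices periodically and include (12) once per period class. Its contributions at the levels in $j+L\mathbb Z$ then cancel all the corresponding terms (11).

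Each $q_\gamma$ has at most $L\lceil\beta Ls\rceil\le\beta^3$ summands. On the support of $\chi$, the function $\Psi$ is within a constant factor of $\Psi(T_*)$. Therefore $\|q_\gamma\|_{C^2}\le\beta^Cm^{-1/2}$, with $C$ independent of $A$. Fixing $A\ge\max\{33,2C+10\}$ gives the bound in (7), and its other two conditions are clear from (12).

We have proved that $Z\equiv c_0$, that is,

$$\int K\big((y-x)/r\big)\,\mathrm d\nu(y)=c_0r^\beta\qquad\text{for all }x\in\operatorname{supp}\nu\text{ and }r>0.\tag{13}$$

**Step 7: conclusion.** Replace $K$ by

$$\widetilde K(z)=\min\big\{K(z),\,K(-z/(1+\varepsilon))\big\}.$$

By Claim 2, identity (13) is unchanged. For $N\ge N_0$, the function $\widetilde K^{1/N}$ is still concave on its support. The point $z/(1+\varepsilon)^2$ lies between $z$ and $-z/(1+\varepsilon)$, so log-concavity of $K$ gives $\widetilde K(z)\le\widetilde K(-z/(1+\varepsilon))$.

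If $\delta\le-2$, every level $j<0$ has $T_j>3$ and contributes nothing. For $x\in\operatorname{supp}p$ we may therefore replace $\nu$ by $p$ in (13). This is the identity in the theorem.

Finally, $\nu$ is comparable to $\beta$-dimensional Hausdorff measure on its support. It therefore vanishes on manifolds of dimension less than $\beta$. Suppose that it charged a $C^1$ manifold of dimension $\beta$. Then $\operatorname{supp}\nu$ would have a Lebesgue density point in that manifold. As $r\to0$, the support would contain chains with steps $o(r)$ joining points at distance comparable to $r$. This is impossible, because by (6) the distance on $\operatorname{supp}\nu$ is comparable to an ultrametric. ∎

### 5.3 Uniform Case: Theorem 2

The number $N_0$ is bounded for $\beta\in[\beta_0,\beta_0+1)$. Every large enough $\alpha$ can therefore be written as $N+\beta$, with $\beta$ in this interval and $N\ge N_0$ an integer. With $\widetilde K$ and $\nu$ as above, define

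$$B=\big\{(u,z)\in\mathbb R^N\times\operatorname{supp}\widetilde K:\ |u|\le\widetilde K(z)^{1/N}\big\}.$$

By Step 7, this is a convex body and $-B\subset(1+\varepsilon)B$.

Let $V_N$ be the volume of the unit ball of $\mathbb R^N$, and set $\mu=(c_0V_N)^{-1}\,\mathrm{Leb}_N\times\nu$. For $(u,x)\in\operatorname{supp}\mu$, Fubini's theorem and (13) give

$$\mu\big((u,x)+rB\big)=\frac{r^N}{c_0}\int\widetilde K\big((y-x)/r\big)\,\mathrm d\nu(y)=r^\alpha.$$

Hence $\mu$ is comparable to $\alpha$-dimensional Hausdorff measure on its support, and it vanishes on manifolds of smaller dimension. Suppose that it charged a $C^1$ manifold of dimension $\alpha$. Since $\alpha>N$, the tangent plane at a density point would contain a direction outside $\mathbb R^N\times\{0\}$. Chains along that direction would project to the chains in $\operatorname{supp}\nu$ excluded in Step 7. ∎

## 6 Conclusions and Future Work

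The link between convolutions and intrinsic dimension has two directions, and they depend on the noise in different ways. On manifolds, the scaling exponent recovers LID for every Lipschitz kernel and every convex body. The inference from scaling back to manifolds is valid for Gaussians and balls, but we have shown that it can fail for nearly symmetric log-concave or uniform noise.

Our examples have limitations. The noise is built together with the data, and both the exponent and the ambient dimension are very large. The construction says nothing about exactly symmetric noise, and it does not affect FLIPD with Gaussian noise.

It would be interesting to find the smallest non-integer exponent that a convex body can admit. We also do not know whether strictly convex bodies, or polytopes, admit one.

## Appendix A: Proof of Proposition 2

Throughout, $\theta$ is smaller than a suitable absolute constant. Fix $\ell\ge1$ and put $h=\theta^\ell$. For $a,b\in[m]^\ell$, write $w(a,b)=X(b)-X(a)$. We write $a_{<i}$ for the first $i$ digits of $a$.

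Looking at the first differing term of the series gives the following separation property.

**(S)** Distinct points of the form $w(a,b)$, for words of length $i$, are at least $\theta^{i-1}$ apart. The same holds for points of the form $X(a)$. A ball of radius $C\theta^i$ thus contains at most one point of each kind.

Call a pair $(a,b)$ *good* if $a_i\ne b_i$ for every $i$. A good pair is the only pair with its value of $w$. However, $P$ sees $w$ only after multiplication by an unknown scale, and different pairs can lie on nearly the same ray. We reserve each such ray for its farthest pair.

Say that $b$ is *hidden* for $a$ if there are a pair $(a',b')\ne(a,b)$ and a number $\lambda\in[1,60]$ such that at least one of the two pairs is good and

$$|w(a',b')-\lambda w(a,b)|\le400h.\tag{14}$$

**Claim 4.** *For each $a\in[m]^\ell$, the proportion of words $b$ that are hidden for $a$ is at most $C\theta^3(1-1/m)^\ell$.*

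*Proof.* Let $j$ be the first level at which $e_{b_j}-e_{a_j}\ne e_{b'_j}-e_{a'_j}$. Comparing leading terms in (14) shows that $j\ge1$. Since one pair is good, the two pairs agree below level $j$, and $b_i\ne a_i$ for $i<j$. For uniform $b$, this last event has probability $(1-1/m)^j$.

Fix $j$ and condition on that event. The digits of $b$ remain independent, each uniform on at least $m-1$ values. Put $g=\ell-j\ge1$.

Taking norms in (14) shows that $(\lambda-1)\theta^{-j}\in[1-C\theta,\,2+C\theta]$. Round $\eta=\lambda-1$ to a multiple of $h$. Then $\eta\in[\theta^j/2,3\theta^j]$ takes one of at most $3\theta^{-g}$ values, and (14) holds with $402h$ on the right. Fix one such value.

*Most digits of $b'$ agree with those of $b$.* Let $j\le i<\ell$. The point $w(a'_{<i},b'_{<i})$ is within $C\theta^i$ of $\lambda w(a_{<i},b_{<i})$. By (S), it is determined by $b_{<i}$. Define

$$R_i=\theta^{-i}\big(\lambda w(a_{<i},b_{<i})-w(a'_{<i},b'_{<i})\big),$$

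with $R_i=0$ if no such nearby point exists. Then $R_i$ is a function of $b_{<i}$, and $|R_i|\le C$. Whenever (14) holds,

$$e_{b'_i}-e_{a'_i}=R_i+\lambda(e_{b_i}-e_{a_i})+O(\theta).$$

Call $i$ *exceptional* if $b_i=a_i$ or $|(R_i)_{b_i}|\ge1/4$. At most $C$ coordinates of $R_i$ are that large. So this event has probability at most $C/m$ given $b_{<i}$. If $i$ is not exceptional, coordinate $b_i$ of the last display is positive, which forces $b'_i=b_i$.

The probability of more than $g/4$ exceptional levels is at most $2^g(C/m)^{g/4}$.

*The remaining case requires many coincidences.* If at most $g/4$ levels are exceptional, then $\Delta=X(b')-X(b)$ belongs to a fixed set of at most $2^gm^{g/2}$ vectors. Fix one of them. Inequality (14) becomes

$$X(a')=\lambda X(a)+\Delta-\eta X(b)+O(h).$$

Let $0\le i<g$. The point $X(a'_{<j+i})$ is within $C\theta^{j+i}$ of $\lambda X(a)+\Delta-\eta X(b_{<i})$. By (S), it is again determined by $b_{<i}$. Hence

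$$e_{a'_{j+i}}=R'_i-\eta\theta^{-j}e_{b_i}+O(\theta),$$

where $R'_i$ is a function of $b_{<i}$ with $|R'_i|\le C$. The left side has no negative coordinate, so $(R'_i)_{b_i}\ge1/4$. This has probability at most $C/m$ given $b_{<i}$, and it must occur for all $g$ values of $i$.

Combining the two cases and summing over $\eta$, the conditional probability is at most

$$3\theta^{-g}\Big(2^g(C/m)^{g/4}+2^gm^{g/2}(C/m)^g\Big)\le\big(C\theta^{-1}m^{-1/4}\big)^g\le(C\theta^3)^g.$$

Multiplying by $(1-1/m)^{\ell-g}$ and summing over $g\ge1$ proves the claim. ∎

Call $(a,b)$ *usable* if it is good and $b$ is not hidden for $a$. By Claim 4, the proportion $\pi_a$ of words $b$ for which $(a,b)$ is usable satisfies

$$\pi_a\ge\pi:=\tfrac12(1-1/m)^\ell.$$

A *family of depth $\ell$* is a collection $F=(F_a)_{a\in[m]^\ell}$ of functions on $U$. Let $\|F\|_\ell$ be the largest $C^3$ norm of the rescaled functions $(\xi,u)\mapsto F_a(\xi,\theta^\ell u)$. The *refinement* of $F$ is the family of depth $\ell+1$ given by

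$$F^+_{ac}(\xi,\tau)=F_a(e_c+\theta\xi,\tau).$$

Each function $P$ on $\mathbb R^m$ defines a family of depth $\ell$,

$$(\mathcal S_\ell P)_a(\xi,\tau)=m^{-\ell}\sum_{b\in[m]^\ell}\mathbb E\,P\Big(e^\tau\big(w(a,b)+h(Y-\xi)\big)\Big).$$

**Claim 5.** *For every family $F$ of depth $\ell-1$ there is a smooth function $P$ with*

$$\|P\|_{C^2}\le C(2\theta^{-2})^\ell\|F\|_{\ell-1},\qquad\|F^+-\mathcal S_\ell P\|_\ell\le C\theta^3\|F\|_{\ell-1}.$$

*Proof.* Normalize $\|F\|_{\ell-1}=1$, and work in the variables $(\xi,u)$, where $\tau=hu$. In these variables the third derivatives of $F_a^+$ are at most $\theta^3$.

Take the quadratic Taylor polynomials of $F^+_a$ at the points $(0,i)$, for integers $|i|\le1/h$. Patch them with a smooth partition of unity in $u$ at unit scale. This gives a function $Q_a$ that is quadratic in $\xi$, is supported in $|hu|\le2$, and has derivatives of order at most four bounded by $C$ on $|\xi|\le7$. It satisfies $\|F^+-Q\|_\ell\le C\theta^3$.

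The function

$$\widetilde Q_a(\zeta,u)=Q_a(\mathbb EY-\zeta,u)-\tfrac12\operatorname{Tr}\big(\nabla_\xi^2Q_a(u)\operatorname{Cov}Y\big)$$

satisfies $\mathbb E\,\widetilde Q_a(Y-\xi,u)=Q_a(\xi,u)$. Let $G_a$ be the product of $\widetilde Q_a$ with a smooth radial cutoff that equals one for $|\zeta|\le4$ and vanishes for $|\zeta|\ge5$. Since $\operatorname{Tr}\operatorname{Cov}Y\le4$, we have $\|G_a\|_{C^4}\le C$.

For a usable pair, write $w=w(a,b)$ and $t=z_{b_0}/w_{b_0}$. Define

$$P_{a,b}(z)=\pi_a^{-1}\,G_a\Big(\frac{z/t-w}{h},\ \frac{\log t}{h}\Big)$$

for $t>0$, and $P_{a,b}(z)=0$ otherwise. Its support is contained in

$$\mathcal T(a,b)=\big\{t\,(w(a,b)+h\zeta):|\log t|\le2,\ |\zeta|\le5\big\}.$$

Suppose that these sets meet for two distinct pairs, at least one of which is good. Then (14) holds in one of the two orders, with $\lambda\in[1,e^4]$. This has two consequences:

- Distinct usable pairs have disjoint sets $\mathcal T$.
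- If $\mathcal T(a,b)$ meets the set of a different usable pair, then $b$ is hidden for $a$.

Let $P=\sum P_{a,b}$, summed over usable pairs. By disjointness, its derivatives of order $i\le3$ are bounded by $C\pi^{-1}h^{-i}$. This gives the first inequality of the claim.

Now fix $a$ and consider the terms of $(\mathcal S_\ell P)_a$. Each has $C^3$ norm at most $C/\pi$ in $(\xi,u)$. By Claim 4, the hidden words contribute at most $C\theta^3$ in total. Words that are neither hidden nor usable contribute zero.

For a usable $b$, put $\zeta=Y-\xi$ and $\varpi=\zeta_{b_0}/w_{b_0}$. The integrand is then

$$\pi_a^{-1}\,G_a\Big(\frac{\zeta-\varpi w}{1+h\varpi},\ u+\frac{\log(1+h\varpi)}{h}\Big).$$

If we set $\varpi=0$, the usable terms add up to exactly $Q_a(\xi,u)$.

Regard the last factor as a function of independent variables $(\zeta,u,\varpi)$, with $|\zeta|\le4$ and $|\varpi|\le5$. Its $C^4$ norm is at most $C$. It therefore differs from its value at $\varpi=0$ by $\varpi$ times a function with $C^3$ norm at most $C$. Derivatives of this difference of order at most three, along a unit vector $(v,v')$, are bounded by

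$$C\big(|Y_{b_0}|+|\xi_{b_0}|+|v_{b_0}|\big).$$

Among usable words, each value of $b_0$ has frequency at most $2/(m-1)$. By Cauchy–Schwarz, the average of this bound is at most $Cm^{-1/2}\le C\theta^3$. This proves the second inequality. ∎

*Proof of Proposition 2.* Let $F^0$ consist of $f_\emptyset$. Given $F^{\ell-1}$, let $P_\ell$ be the function supplied by Claim 5, and set

$$F^\ell=(F^{\ell-1})^+-\mathcal S_\ell P_\ell+(f_a)_{a\in[m]^\ell}.$$

By induction, $\|F^\ell\|_\ell\le M(C\theta^3)^\ell$. Consequently,

$$\sum_{\ell\ge1}\|P_\ell\|_{C^2}\le C\theta^{-2}M\sum_{\ell\ge1}(C\theta)^{\ell-1}\le C\theta^{-2}M.$$

For an infinite word $a$, the recursion gives

$$F^\ell_{a_{<\ell}}\big(X(a_\ell a_{\ell+1}\dots),\tau\big)=\sum_{i=0}^\ell f_{a_{<i}}\big(X(a_ia_{i+1}\dots),\tau\big)-\sum_{i=1}^\ell\mathbb E\,P_i\big(e^\tau(Y-X(a))\big).$$

The left side tends to zero, so $P=\sum_\ell P_\ell$ has the required properties. ∎

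## Appendix B: Proof of Proposition 1

Here constants may depend on $K$ and $p$, and $o(\cdot)$ refers to $r=e^\delta\to0$. Translate so that $x=0$. Near $0$, the manifold is a graph $\varphi(y)=y+u(y)$ over its tangent plane, with $u(0)=0$ and $\nabla u(0)=0$. For small $r$,

$$Z(r):=r^D\varrho_K(0,\log r)=\int k_r(y)f(y)\,\mathrm dy,\qquad k_r(y)=K(\varphi(y)/r),$$

where $f$ is continuous and positive at $0$. Only $|y|\le Cr$ contributes, and $Z(r)$ is comparable to $r^d$.

If the argument of $K$ is perturbed by at most $h$ throughout this region, then $k_r$ changes by at most $Chr^d$ in $L^1$. For a Lipschitz kernel this is immediate. For a convex body, the gauge of $\varphi(y)$ increases along each ray at a rate bounded below, because $u$ has Lipschitz constant $o(1)$. The affected boundary layer therefore has volume at most $Chr^d$.

For $\lambda\in[1,2]$ we have

$$|\varphi(y)/\lambda-\varphi(y/\lambda)|=(\lambda-1)\,o(r),\qquad|\varphi(y/\lambda)-\varphi(y)|\le C(\lambda-1)r.$$

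The first estimate shows that $k_{\lambda r}(y)-k_r(y/\lambda)$ has $L^1$ norm $(\lambda-1)\,o(r^d)$. The second shows that $k_r(y/\lambda)-\lambda^dk_r(y)$ has $L^1$ norm at most $C(\lambda-1)r^d$. This last function has integral zero, and $f=f(0)+o(1)$ on its support. Hence

$$Z(\lambda r)=\lambda^dZ(r)+(\lambda-1)\,o(r^d),$$

uniformly in $\lambda$. Thus $\log Z$ is locally Lipschitz, and its derivative with respect to $\log r$, where defined, tends to $d$. ∎
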